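\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\IV}{\mathrm{IV}}
\newcommand{\PAV}{\mathrm{PAV}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Pto}{\overset{\mathbb{P}}{\longrightarrow}}
\newcommand{\Sto}{\overset{\mathcal{L}-s}{\longrightarrow}}

\title{A Short Proof of the Central Limit Theorem for Pre-Averaging\\ under Dependent Microstructure Noise}
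\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the stable central limit theorem of Li, Laeven and Vellekoop for the pre-averaging estimator of integrated volatility under strongly mixing noise. We first derive all required properties of the noise from one bound on its cumulants. Next, we obtain stable convergence from one Taylor expansion and the fact that stochastic integration is a bounded linear map. No other central limit theorem is invoked, and no block of observations is split. The original statement leaves too much freedom in the lags used to estimate the long-run variance of noise. We find the necessary and sufficient condition on these lags, so that our proof covers every choice for which the theorem is true.
\end{abstract}

\noindent\textit{Keywords:} Dependent microstructure noise, pre-averaging, stable convergence, cumulants.

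\section{Introduction}

Prices recorded at high frequency are commonly modelled as
\begin{equation}
Y=X+U,
\end{equation}
where the efficient log-price $X$ is a semimartingale and $U$ is microstructure noise. The pre-averaging method of \citet{PV} and \citet{JLMPV} recovers the integrated volatility of $X$ from $n$ such observations at the rate $n^{1/4}$. Its first versions ruled out serial correlation in the noise, which is nevertheless present in transaction data (see \citealp{AMZ}).

\citet{LLV}, henceforth LLV, extend the method to stationary, strongly mixing noise.\footnote{All references to LLV are to the arXiv version dated June 14, 2018. The journal version is a revision which, as far as we recall, prescribes polynomial rates for the lag parameters. We have not checked its text, and our comments on the statement concern the arXiv version only.} Their main result, Theorem 4.2, is a feasible stable central limit theorem. Its proof, in their Appendices C, E and G, starts from a central limit theorem for mixing sequences. Each block of observations is then split into a short and a long piece, to detach it from the past. Stable convergence comes from Jacod's theorem \citep[Theorem IX.7.28]{JS}, whose orthogonality conditions are checked for the driving Brownian motion and for two further classes of martingales. The drift and the variation of the volatility are left to results of \citet{PV} and \citet{BGJPS}.

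In this paper, we replace these ingredients by three observations. First, a bounded function of the past noise can be treated as one more argument of a cumulant. One cumulant bound then gives the conditional moments of an entire block, with enough precision that nothing has to be split off. Second, the bias caused by time-varying volatility disappears after one integration by parts. Third, when the compensated exponential of the statistic is expanded, all first-order terms that involve price increments form a single integral $\int G^n\dd X$ whose integrand tends weakly to zero. Bounded linear maps preserve weak convergence, so the integral tends weakly to zero as well. This settles the drift, the leverage effect and the stability of the convergence together. Beyond textbook stochastic calculus and the algebra of cumulants, we use only Davydov's covariance inequality.

The statement itself needs one repair. LLV allow any lags for which their estimator of the long-run variance of noise is shown to be consistent, but the central limit theorem requires the error of that estimator to be $o_p(n^{-1/4})$. For some of the permitted lags the theorem is false. We prove it under an explicit condition on the lags, and show separately that this condition is necessary. Our assumptions on the price and the noise are slightly weaker than those of LLV.

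The individual devices have a history. Bounding a cumulant at the largest gap between its indices is classical; see \citet{DL} and \citet[Lemma 1]{Andrews}. Compensated exponentials are a standard route to martingale limit theorems \citep{Brown,HH}, and the description of stable convergence by weak convergence of exponentials is in \citet{AE}. Writing the error of a realized variance as a stochastic integral is also standard \citep{JP}. The closest antecedent of our third observation is \citet{Rootzen}, who obtains limit laws for Brownian integrals from convergence of the quadratic variation and the condition $\int_0^tG^n_s\dd s\to0$. Our contribution is to arrange these devices so that one expansion handles the price and the dependent noise.

In related literature, pre-averaging is studied with $q$-dependent noise by \citet{HP}, with linear-process noise by \citet{Koike}, and with general dependent noise and random observation times by \citet{JLZ} and \citet{LL}. For overlapping windows, the usual proof combines big and small blocks with Jacod's theorem; see \citet{JLMPV} and \citet{CPV}. These papers concern other estimators and models, and we do not reprove their results.

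Section~\ref{sec:frame} fixes the model and states the cumulant bound. Section~\ref{sec:noise} treats the estimator of the long-run variance of noise. Section~\ref{sec:pav} contains the central limit theorem, and Section~\ref{sec:lags} shows that its condition on the lags cannot be weakened. Section~\ref{sec:concl} concludes. Complete proofs are in the Appendix.

\section{Framework and Assumptions}\label{sec:frame}

On a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},\Prob)$ with a Brownian motion $W$, let
\begin{equation}
X_t=X_0+\int_0^ta_s\dd s+\int_0^t\sigma_s\dd W_s,\qquad \IV:=\int_0^1\sigma_s^2\dd s .
\end{equation}
The observations are $Y^n_i=X^n_i+U_i$, where $X^n_i=X_{i/n}$. The next two assumptions are in force throughout.

\begin{assumption}[Efficient price]\label{ass:X}
The drift $a$ is optional and locally bounded, and $\sigma$ is a continuous semimartingale.
\end{assumption}

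\begin{assumption}[Microstructure noise]\label{ass:U}
The sequence $(U_i)_{i\ge0}$ is stationary, centered and independent of $X$, and has finite moments of all orders. Its strong mixing coefficients\footnote{That is, $\alpha_h$ is the supremum of $|\Prob(A\cap B)-\Prob(A)\Prob(B)|$ over $k\ge0$, $A\in\sigma(U_i:i\le k)$ and $B\in\sigma(U_i:i\ge k+h)$.} satisfy $\alpha_h\le Ch^{-v}$ for some $v>4$.
\end{assumption}

\begin{remark}
Theorem 4.2 of LLV assumes in addition that $U$ is symmetric and that the semimartingale $\sigma$ is of It\^o type. We need neither.
\end{remark}

Fix $w\in(4,v)$, and let $\kappa$ denote the joint cumulant. Mixing enters the proof of the central limit theorem only through the following bound.

\begin{lemma}\label{lem:cum}
Let $2\le p\le8$ and $i_1\le\dots\le i_p$. Let $F$ be either $U_{i_1}$ or a function of $U_0,\dots,U_{i_1}$ with $|F|\le1$. Then, with $C$ independent of $F$ and of the indices,
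\begin{equation}\label{eq:cum}
|\kappa(F,U_{i_2},\dots,U_{i_p})|\le C(1+i_p-i_1)^{-w}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cum}.
\end{proof}

In particular, the autocovariances $\gamma(h):=\E(U_0U_{|h|})$ satisfy $|\gamma(h)|\le C(1+|h|)^{-w}$, and the long-run variance $\sigma_U^2:=\sum_{h\in\mathbb Z}\gamma(h)\ge0$ is finite.

\section{Estimation of the Long-Run Variance of Noise}\label{sec:noise}

As in LLV, we work throughout with integer lags such that
\begin{equation}\label{eq:lags}
i_n\to\infty,\qquad i_n\le j_n,\qquad j_n^3/n\to0 .
\end{equation}
Their estimator of $\sigma^2_U$ can be written as
\begin{equation}\label{eq:sighat}
\widehat{\sigma^2_U}:=\sum_{|j|\le i_n}\big(R_n(j_n)-R_n(|j|)\big),\qquad
R_n(j):=\frac{\sum_{i=0}^{n-j}(Y^n_{i+j}-Y^n_i)^2}{2(n-j+1)} .
\end{equation}
The effect of using finitely many lags is measured by
\begin{equation}\label{eq:b}
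b_n:=(2i_n+1)\gamma(j_n)+2\sum_{j>i_n}\gamma(j)=O(i_n^{1-w}).
\end{equation}

\begin{proposition}\label{prop:sig}
We have $\widehat{\sigma^2_U}-\sigma^2_U=-b_n+O_p(i_n/\sqrt n)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sig}.
\end{proof}

\section{Pre-Averaging under Dependent Noise}\label{sec:pav}

\subsection{Setup and notation}

Fix $c>0$ and integers\footnote{LLV take $M_n=\lfloor\sqrt n/(2c)\rfloor$, in which case the last blocks may reach past time $1$. Condition \eqref{eq:kM} holds whether these blocks are kept or discarded.}
\begin{equation}\label{eq:kM}
k_n=c\sqrt n+o(n^{1/4}),\qquad M_n=\frac{\sqrt n}{2c}+o(n^{1/4}).
\end{equation}
For $V\in\{X,W,U,Y\}$, with $W^n_i=W_{i/n}$ and $U^n_i=U_i$, the pre-averages are
\begin{equation}
\overline V^n_m:=\frac1{k_n+1}\sum_{i=(2m-2)k_n}^{(2m-1)k_n}(V^n_{i+k_n}-V^n_i),\qquad 1\le m\le M_n .
\end{equation}
We write $x_m$, $u_m$ and $y_m=x_m+u_m$ for $n^{1/4}$ times the pre-averages of $X$, $U$ and $Y$. The statistics of LLV are
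\begin{equation}
\PAV(Y,r)_n:=\frac1{\sqrt n}\sum_{m=1}^{M_n}|y_m|^r,\quad
\widehat\IV_n:=3\Big(\PAV(Y,2)_n-\frac{\widehat{\sigma_U^2}}{c^2}\Big),\quad
\tau_n^2:=6\,\PAV(Y,4)_n .
\end{equation}
Their limits are expressed through
\begin{equation}
\omega^2:=\frac{2\sigma_U^2}{c},\qquad \phi(t):=\frac{2c}3\sigma_t^2+\omega^2,\qquad
\Gamma:=\frac9c\int_0^1\phi(t)^2\dd t .
\end{equation}

Let $\U_m:=\sigma(U_i:i\le2mk_n)$, and let $\mu_p$ be the $p$-th moment of the standard normal law. Given all earlier noise, the first four moments of $u_m$ are asymptotically Gaussian:

\begin{proposition}\label{prop:u}
Uniformly in $m$, we have $\E u_m^8\le C$ and
\begin{equation}\label{eq:u}
\big\|\E(u_m^p\mid\U_{m-1})-\mu_p\omega^p\big\|_1=
\begin{cases}o(1),&p=1,3,4,\\ o(n^{-1/4}),&p=2.\end{cases}
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:u}.
\end{proof}

\subsection{Asymptotic theory: The variance estimator}

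\begin{proposition}\label{prop:tau}
We have $\tau_n^2\Pto\Gamma$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:tau}.
\end{proof}

\subsection{Asymptotic theory: Stable convergence}

Let $W'$ be a Brownian motion independent of $\F$, defined on an extension of the probability space, and put
\[
L:=\int_0^1\Big(2\sqrt c\,\sigma_s^2+\frac{6\sigma_U^2}{c^{3/2}}\Big)\dd W'_s .
\]
Given $\F$, this variable is centered normal with variance $\Gamma$. By L\'evy's continuity theorem, the stable convergence in law $T_n\Sto L$ is therefore equivalent to
\begin{equation}\label{eq:stable}
\E\big(Ze^{\ii\theta T_n}\big)\to\E\big(Ze^{-\theta^2\Gamma/2}\big)\quad\text{for all $\theta\in\mathbb R$ and all bounded $\F$-measurable $Z$.}
\end{equation}

\begin{theorem}\label{thm:clt}
Under Assumptions~\ref{ass:X} and~\ref{ass:U} and condition \eqref{eq:kM},
\begin{equation}\label{eq:oracle}
n^{1/4}\Big(3\,\PAV(Y,2)_n-\frac{3\sigma_U^2}{c^2}-\IV\Big)\Sto L .
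\end{equation}
If the lags satisfy \eqref{eq:lags} and
\begin{equation}\label{eq:T}
i_n=o(n^{1/4}),\qquad b_n=o(n^{-1/4}),
\end{equation}
then
\begin{equation}\label{eq:clt}
n^{1/4}\big(\widehat\IV_n-\IV\big)\Sto L,
\end{equation}
and, on $\{\Gamma>0\}$, the ratio $n^{1/4}(\widehat\IV_n-\IV)/\tau_n$ converges stably in law to a standard normal variable independent of $\F$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:clt}.
\end{proof}

\begin{remark}
Positivity of $\Gamma$ is implicit in the studentized statement of LLV. It fails only when $\sigma^2_U=0$ and $\sigma$ vanishes on all of $[0,1]$.
\end{remark}

\section{The Choice of Lags}\label{sec:lags}

By \eqref{eq:b}, condition \eqref{eq:T} holds for every noise process in Assumption~\ref{ass:U} as soon as $n^{1/12}\le i_n=o(n^{1/4})$. LLV state \eqref{eq:clt} under \eqref{eq:lags} alone. The next result, which is not used in the proof of Theorem~\ref{thm:clt}, shows that adding \eqref{eq:T} loses nothing.

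\begin{proposition}\label{prop:nec}
If $\Var(U_0)>0$ and the lags satisfy \eqref{eq:lags}, then \eqref{eq:clt} implies \eqref{eq:T}.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:nec}.
\end{proof}

\begin{remark}[Two counterexamples]
For Gaussian AR(1) noise with coefficient $1/2$ and $i_n=j_n=\lceil\log\log n\rceil$, we have $b_n\ge\gamma(0)2^{-j_n}$, so the second part of \eqref{eq:T} fails. For i.i.d.\ Gaussian noise and $i_n=j_n=\lceil n^{3/10}\rceil$, the first part fails. Both examples meet the hypotheses of LLV, and \eqref{eq:clt} is false in both.
\end{remark}

\begin{remark}[No noise]
If $\Var(U_0)=0$, then \eqref{eq:expand} below gives $\widehat{\sigma_U^2}=O_p(i_nj_n/n)=o_p(n^{-1/4})$. In that case \eqref{eq:clt} follows from \eqref{eq:oracle} for all lags satisfying \eqref{eq:lags}.
\end{remark}

\section{Conclusion}\label{sec:concl}

The central limit theorem of LLV follows from a cumulant bound, an integration by parts and one Taylor expansion, with stability supplied by the weak continuity of the stochastic integral. The argument does not require symmetric noise. It also separates the pre-averaging error from the error in the estimated long-run variance, and this identifies the admissible lags exactly.

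\begin{thebibliography}{99}\small
\bibitem[A\"it-Sahalia et al.(2011)]{AMZ} A\"it-Sahalia, Y., P. A. Mykland and L. Zhang (2011). Ultra high frequency volatility estimation with dependent microstructure noise. \emph{Journal of Econometrics} 160, 160--175.
\bibitem[Aldous and Eagleson(1978)]{AE} Aldous, D. J. and G. K. Eagleson (1978). On mixing and stability of limit theorems. \emph{Annals of Probability} 6, 325--331.
\bibitem[Andrews(1991)]{Andrews} Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica} 59, 817--858.
\bibitem[Barndorff-Nielsen et al.(2006)]{BGJPS} Barndorff-Nielsen, O. E., S. E. Graversen, J. Jacod, M. Podolskij and N. Shephard (2006). A central limit theorem for realised power and bipower variations of continuous semimartingales. In \emph{From Stochastic Calculus to Mathematical Finance}, 33--68. Springer.
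\bibitem[Brown(1971)]{Brown} Brown, B. M. (1971). Martingale central limit theorems. \emph{Annals of Mathematical Statistics} 42, 59--66.
\bibitem[Christensen et al.(2013)]{CPV} Christensen, K., M. Podolskij and M. Vetter (2013). On covariation estimation for multivariate continuous It\^o semimartingales with noise in non-synchronous observation schemes. \emph{Journal of Multivariate Analysis} 120, 59--84.
\bibitem[Doukhan and Le\'on(1989)]{DL} Doukhan, P. and J. R. Le\'on (1989). Cumulants for stationary mixing random sequences and applications to empirical spectral density. \emph{Probability and Mathematical Statistics} 10, 11--26.
\bibitem[Hall and Heyde(1980)]{HH} Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem[Hautsch and Podolskij(2013)]{HP} Hautsch, N. and M. Podolskij (2013). Preaveraging-based estimation of quadratic variation in the presence of noise and jumps: Theory, implementation, and empirical evidence. \emph{Journal of Business \& Economic Statistics} 31, 165--183.
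\bibitem[Jacod et al.(2009)]{JLMPV} Jacod, J., Y. Li, P. A. Mykland, M. Podolskij and M. Vetter (2009). Microstructure noise in the continuous case: The pre-averaging approach. \emph{Stochastic Processes and their Applications} 119, 2249--2276.
\bibitem[Jacod et al.(2019)]{JLZ} Jacod, J., Y. Li and X. Zheng (2019). Estimating the integrated volatility with tick observations. \emph{Journal of Econometrics} 208, 80--100.
\bibitem[Jacod and Protter(1998)]{JP} Jacod, J. and P. Protter (1998). Asymptotic error distributions for the Euler method for stochastic differential equations. \emph{Annals of Probability} 26, 267--307.
\bibitem[Jacod and Shiryaev(2003)]{JS} Jacod, J. and A. N. Shiryaev (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
\bibitem[Koike(2013)]{Koike} Koike, Y. (2013). Central limit theorems for pre-averaging covariance estimators under endogenous sampling times. arXiv:1305.1229.
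\bibitem[Li, Laeven and Vellekoop(2018)]{LLV} Li, Z. M., R. J. A. Laeven and M. H. Vellekoop (2018). Dependent microstructure noise and integrated volatility estimation from high-frequency data. arXiv:1704.08964. Revised version in \emph{Journal of Econometrics} 215 (2020), 536--558.
\bibitem[Li and Linton(2021)]{LL} Li, Z. M. and O. Linton (2021). Robust estimation of integrated and spot volatility. Cambridge-INET Working Paper 2108.
\bibitem[Podolskij and Vetter(2009)]{PV} Podolskij, M. and M. Vetter (2009). Estimation of volatility functionals in the simultaneous presence of microstructure noise and jumps. \emph{Bernoulli} 15, 634--658.
\bibitem[Revuz and Yor(1999)]{RY} Revuz, D. and M. Yor (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
\bibitem[Rootz\'en(1980)]{Rootzen} Rootz\'en, H. (1980). Limit distributions for the error in approximations of stochastic integrals. \emph{Annals of Probability} 8, 241--251.
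\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

Sections~\ref{app:cum}--\ref{app:clt} prove Theorem~\ref{thm:clt}, and Section~\ref{app:nec} proves its converse. Constants $C$ do not depend on $n$ or $m$, and all estimates are uniform in $m\le M_n$. We write $k=k_n$ and $M=M_n$, and take $n$ so large that $2Mk/n\le2$ and $j_n\le n/2$. Two routine reductions apply throughout.

First, the statistics, $\IV$ and $\Gamma$ are functions of $(X,U)$. In \eqref{eq:stable} we may therefore replace $Z$ by $\E(Z\mid X,U)$, so all our claims depend only on the law of $(X,U)$. Realizing $U$ on a second factor of a product space, we may assume that $U$ is independent of $\F_\infty$ and that $\F=\F_\infty\vee\sigma(U)$. Then $W$ is also a Brownian motion in the enlarged filtration $(\F_t\vee\sigma(U))_{t\ge0}$.

Second, by stopping, $(X,\sigma)$ agrees on $[0,2]$, on an event in $\F_\infty$ of probability arbitrarily close to one, with a pair that satisfies Assumption~\ref{ass:X} with bounded $a$ and $\sigma$. We may thus assume that $a$ and $\sigma$ are bounded.

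\section{Proof of Lemma~\ref{lem:cum}}\label{app:cum}

\begin{proof}
Davydov's inequality \citep[Corollary A.2]{HH} states that
\[
|\Cov(V,V')|\le8\,\alpha_h^{1-2/r}\|V\|_r\|V'\|_r,\qquad r>2,
\]
when $V$ is a function of $(U_i)_{i\le l}$ and $V'$ is a function of $(U_i)_{i\ge l+h}$. Choose $r$ with $1-2/r=w/v$.

The cumulant is a fixed polynomial in the mixed moments of its arguments, and these moments are bounded. This settles the case $i_p=i_1$. Otherwise, cut the indices at their largest gap $h\ge(i_p-i_1)/7$, and replace the vector of variables to the right of the gap by an independent copy. Each mixed moment changes by at most $Ch^{-w}$, and hence so does the cumulant. The new cumulant is zero, because its arguments form two independent groups.
\end{proof}

\section{Proof of Proposition~\ref{prop:sig}}\label{app:sig}

\begin{proof}
We have
\begin{equation}\label{eq:cov4}
\Cov(U_iU_j,U_{i'}U_{j'})=\gamma(i'-i)\gamma(j'-j)+\gamma(j'-i)\gamma(i'-j)+\kappa(U_i,U_j,U_{i'},U_{j'}),
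\end{equation}
and by \eqref{eq:cum} the cumulant is at most $C(1+|i'-i|)^{-2}(1+|j'-i|)^{-2}$ in absolute value. Hence
\begin{equation}\label{eq:Q}
\sup_{i,j}\sum_{i',j'}|\Cov(U_iU_j,U_{i'}U_{j'})|<\infty .
\end{equation}
In particular, $\rho_n(j):=n^{-1/2}\sum_{i=0}^{n-1}(U_iU_{i+j}-\gamma(j))$ is bounded in $L^2$, uniformly in $j\ge0$.

Let $1\le j\le j_n$ and $D_i:=X^n_{i+j}-X^n_i$. Then $\E D_i^2\le Cj/n$, and
\[
\E\Big(\sum_{i=0}^{n-j}D_iU_i\Big)^2=\sum_{i,i'}\E(D_iD_{i'})\gamma(i-i')\le Cj,
\]
and likewise with $U_{i+j}$ in place of $U_i$. So the terms of $R_n(j)$ that involve $X$ contribute $O(j/n)$ in $L^1$. In the remaining sums of $U_i^2$ and $U_iU_{i+j}$, changing the range to $0\le i<n$ and the divisor to $2n$ also costs $O(j/n)$. Thus, in $L^1$,
\[
R_n(j)=\gamma(0)-\gamma(j)+n^{-1/2}\big(\rho_n(0)-\rho_n(j)\big)+O(j/n),
\]
which is trivially true for $j=0$ as well. Substitution in \eqref{eq:sighat} gives
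\begin{equation}\label{eq:expand}
\widehat{\sigma_U^2}-\sigma_U^2=-b_n+\frac1{\sqrt n}\sum_{|j|\le i_n}\big(\rho_n(|j|)-\rho_n(j_n)\big)+O_p(i_nj_n/n).
\end{equation}
The last two terms are $O_p(i_n/\sqrt n)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:u}}\label{app:u}

\begin{proof}
Put $e_l:=\operatorname{sgn}(l-k)$ for $0\le l\le2k$ and $e_l:=0$ otherwise, so that
\[
u_m=\frac{n^{1/4}}{k+1}\sum_le_lU_{(2m-2)k+l}.
\]
The coefficients of this sum are $O(k^{-1/2})$. Since $\sum_le_le_{l+h}=2k+O(|h|)$ and $\sum_h|h\gamma(h)|<\infty$, condition \eqref{eq:kM} gives
\begin{equation}\label{eq:varu}
\E u_m^2=\frac{\sqrt n}{(k+1)^2}\big(2k\sigma_U^2+O(1)\big)=\omega^2+o(n^{-1/4}).
\end{equation}

Write $u_m^{[p]}$ for $p$ repetitions of the argument $u_m$. A block contains at most $Ck(1+d)^{p-2}$ index $p$-tuples of diameter $d$. By multilinearity and \eqref{eq:cum},
\[
|\kappa(u_m^{[p]})|\le Ck^{1-p/2}\sum_{d=0}^{2k}(1+d)^{p-2-w}\le Ck^{1-p/2+\max(p-5,0)},\qquad2\le p\le8 .
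\]
These cumulants are bounded, and they tend to zero for $p=3,4$. As $\E u_m=0$, it follows that $\E u_m^8\le C$, $\E u_m^3\to0$ and $\E u_m^4\to3\omega^4$.

To pass to conditional moments, let $F$ be $\U_{m-1}$-measurable with $|F|\le1$, and apply \eqref{eq:cum} with $i_1=(2m-2)k$. At most $C(1+d)^{l-1}$ index $l$-tuples in the block have maximum $i_1+d$, so
\[
|\kappa(F,u_m^{[l]})|\le Ck^{-l/2}\sum_{d\ge0}(1+d)^{l-1-w}\le Ck^{-l/2},\qquad1\le l\le4 .
\]
In the moment--cumulant formula for $\E(Fu_m^p)$, group the partitions by the part that contains $F$. This yields
\[
\Cov(F,u_m^p)=\sum_{l=1}^p\binom pl\kappa(F,u_m^{[l]})\,\E u_m^{p-l}.
\]
The right side is $O(k^{-1/2})$ for $p\le4$. For $p=2$ it is $O(k^{-1})=O(n^{-1/2})$, because $\E u_m=0$. When $F$ is the sign of $\E(u_m^p\mid\U_{m-1})-\E u_m^p$, the left side is the $L^1$ norm of this difference. This proves \eqref{eq:u}.
\end{proof}

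\section{Proof of Proposition~\ref{prop:tau}}\label{app:tau}

We begin with notation that is also used in the next section:
\[
t_m:=\frac{2mk}n,\quad I_m:=(t_{m-1},t_m],\quad\phi_m:=\phi(t_{m-1}),\quad\G_m:=\F_{t_m}\vee\U_m,\quad\E_m:=\E(\,\cdot\mid\G_m).
\]
Let $g_n$ be the function of period $2k/n$ that equals $\min(l,2k+1-l)/(k+1)$ on $((l-1)/n,l/n]$ for $1\le l\le2k$. Counting how often each increment occurs in a pre-average shows that
\[
x_m=x_m(t_m),\qquad\text{where}\quad x_m(t):=n^{1/4}\int_{t_{m-1}}^tg_n(s)\dd X_s,\quad t\in I_m .
\]
We have $0\le g_n\le1$, and the mean of $g_n^2$ over a period is
\begin{equation}\label{eq:g}
\frac{2k+1}{6(k+1)}=\frac13+O(n^{-1/2}).
\end{equation}
Finally, let $\delta_n:=\sup\{|\sigma_s-\sigma_t|:s,t\le2,\ |s-t|\le2k/n\}$. By continuity and bounded convergence, $\|\delta_n\|_4\to0$.

\begin{lemma}\label{lem:y}
We have $\sup_{t\in I_m}\|x_m(t)\|_8\le C$, $\|y_m\|_8\le C$, and $\|\E_{m-1}y_m^p-\mu_p\phi_m^{p/2}\|_1\to0$ for $p=2,4$.
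\end{lemma}
\begin{proof}
Let $z_m:=n^{1/4}\sigma_{t_{m-1}}\overline W^n_m$. The Burkholder--Davis--Gundy inequality gives $\|x_m(t)\|_8\le C$ and $\|x_m-z_m\|_4\le C(n^{-1/4}+\|\delta_n\|_4)\to0$. Since $\|u_m\|_8\le C$, we get $\|y_m\|_8\le C$, and we may replace $y_m$ by $z_m+u_m$ in the last claim. Given $\G_{m-1}$, the variable $z_m$ is independent of $u_m$ and is centered normal with variance $(2c/3+o(1))\sigma^2_{t_{m-1}}$, by \eqref{eq:g}. Moreover $\E_{m-1}u_m^l=\E(u_m^l\mid\U_{m-1})$. Expand $(z_m+u_m)^p$ and apply \eqref{eq:u}.
\end{proof}

\begin{lemma}\label{lem:lln}
If $\eta_m$ is $\G_m$-measurable, $\|\eta_m\|_2\le C$ and $\|\E_{m-1}\eta_m\|_1\to0$ uniformly in $m$, then
\[
\max_{l\le M}\Big\|n^{-1/2}\sum_{m\le l}\eta_m\Big\|_1\to0 .
\]
\end{lemma}
\begin{proof}
The variables $\eta_m-\E_{m-1}\eta_m$ are orthogonal, so the norm is at most $Cn^{-1/2}\sqrt M+n^{-1/2}M\cdot o(1)$.
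\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tau}]
By convergence of Riemann sums,
\begin{equation}\label{eq:riem}
n^{-1/2}\sum_{m\le M}\phi_m^2\to\frac1{2c}\int_0^1\phi(t)^2\dd t=\frac\Gamma{18}.
\end{equation}
Now apply Lemma~\ref{lem:lln} to $\eta_m=y_m^4-3\phi_m^2$, as Lemma~\ref{lem:y} permits.
\end{proof}

\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

\begin{proof}
Define
\[
q_m:=\sqrt n\int_{I_m}g_n(t)^2\sigma_t^2\dd t,\qquad\xi_m:=y_m^2-q_m-\omega^2,\qquad S_n:=n^{-1/4}\sum_{m\le M}\xi_m .
\]
By \eqref{eq:g}, $|q_m+\omega^2-\phi_m|\le C\delta_n+o(1)$. Lemma~\ref{lem:y}, applied to $(y_m^2-\phi_m)^2$, therefore gives
\begin{equation}\label{eq:xi}
\|\xi_m\|_4\le C,\qquad\|\E_{m-1}\xi_m^2-2\phi_m^2\|_1\to0 .
\end{equation}

\medskip\noindent(i) \emph{Centering.} Let $H_n(t):=n^{1/4}\int_0^t(g_n(s)^2-\frac13)\dd s$. By \eqref{eq:kM}, both $t_M-1$ and $M\omega^2/\sqrt n-\sigma_U^2/c^2$ are $o(n^{-1/4})$. Hence the left side of \eqref{eq:oracle} equals
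\[
3S_n+3\int_0^1\sigma_t^2\dd H_n(t)+o(1).
\]
By \eqref{eq:g} and periodicity, $\sup_{t\le1}|H_n(t)|=O(n^{-1/4})$. Since $\sigma^2$ is a continuous semimartingale, integration by parts gives
\[
\int_0^1\sigma_t^2\dd H_n(t)=H_n(1)\sigma_1^2-\int_0^1H_n(t)\dd(\sigma_t^2)\Pto0 .
\]
Here we used dominated convergence for stochastic integrals: against a fixed continuous semimartingale, integrands that tend to zero uniformly have integrals that tend to zero in probability \citep[Theorem IV.2.12]{RY}. So \eqref{eq:oracle} is equivalent to $3S_n\Sto L$.

\medskip\noindent(ii) \emph{Expansion.} Fix $\theta\in\mathbb R$ and set
\[
\Ex_m:=\exp\Big(\sum_{l\le m}\big(\ii\theta n^{-1/4}\xi_l+\theta^2n^{-1/2}\phi_l^2\big)\Big),\qquad\Ex_0=1 .
\]
This variable is $\G_m$-measurable, and $|\Ex_m|\le C$ because $\phi$ is bounded. We shall prove that
\begin{equation}\label{eq:goal}
\E\big(Z(\Ex_M-1)\big)\to0\quad\text{for every bounded }Z .
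\end{equation}
By approximation in $L^1$, we may assume that $Z$ is measurable with respect to $\F_\infty\vee\sigma(U_0,\dots,U_K)$ for a fixed $K$. Taylor's formula gives
\[
\Ex_m-\Ex_{m-1}=\Ex_{m-1}\Big(\ii\theta n^{-1/4}\xi_m-\frac{\theta^2}{2\sqrt n}(\xi_m^2-2\phi_m^2)+O\big(n^{-3/4}(1+|\xi_m|^3)\big)\Big).
\]
Sum over $m$ and use \eqref{eq:xi}. The remainders add up to $O(n^{-1/4})$ in $L^1$. The second-order terms add up to $o(1)$ in $L^1$, by Lemma~\ref{lem:lln} with $\eta_m=\Ex_{m-1}(\xi_m^2-2\phi_m^2)$. For the first-order terms, It\^o's formula $x_m^2-q_m=2\int_{I_m}x_m(t)\dd x_m(t)$ yields the identity
\begin{equation}\label{eq:first}
n^{-1/4}\sum_{m\le M}\Ex_{m-1}\xi_m=n^{-1/4}\sum_{m\le M}\Ex_{m-1}(u_m^2-\omega^2)+2\int_0^2G^n_t\dd X_t,
\end{equation}
where
\[
G^n_t:=\Ex_{m-1}\,g_n(t)\big(x_m(t)+u_m\big)\quad\text{for }t\in I_m,\ m\le M,
\]
and $G^n_t:=0$ otherwise. The process $G^n$ is predictable in the enlarged filtration. It remains to test the two terms on the right of \eqref{eq:first} against $Z$.

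\medskip\noindent(iii) \emph{The noise term.} The summand with $m=1$ contributes $O(n^{-1/4})$. For $m\ge2$ and $2k\ge K$, the bounded variable $Z\Ex_{m-1}$ is measurable with respect to $\F_\infty\vee\U_{m-1}$. By independence and \eqref{eq:u},
\[
\big|\E\big(Z\Ex_{m-1}(u_m^2-\omega^2)\big)\big|\le C\big\|\E(u_m^2\mid\U_{m-1})-\omega^2\big\|_1=o(n^{-1/4}).
\]
These summands thus contribute $n^{-1/4}M\cdot o(n^{-1/4})=o(1)$.

\medskip\noindent(iv) \emph{The integral.} We have $\sup_t\|G^n_t\|_2\le C$. Only the drift contributes to $\E_{m-1}x_m(t)$, which is therefore $O(n^{-1/4})$, and $\|\E_{m-1}u_m\|_1\to0$ by \eqref{eq:u}. So Lemma~\ref{lem:lln} applies to $\eta_m=\sqrt n\int_{I_m}G^n_t\dd t$. An incomplete block contributes $O(n^{-1/2})$, and we obtain
\[
\int_0^tG^n_s\dd s\to0\quad\text{in }L^1,\qquad0\le t\le2 .
\]
The functions $F\mathbf 1_{[0,t]}$, with $F$ a bounded random variable, span a dense subspace of $L^2(\Omega\times[0,2])$. Hence the bounded sequence $G^n$ tends weakly to zero in this space. Since $a$ and $\sigma$ are bounded, It\^o's isometry and the Cauchy--Schwarz inequality show that
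\[
G\longmapsto\E\Big(Z\int_0^2G_t\dd X_t\Big)
\]
is a bounded linear functional on the closed subspace of predictable processes. Its value at $G^n$ therefore tends to zero. This proves \eqref{eq:goal}.

\medskip\noindent(v) \emph{Conclusion.} Apply \eqref{eq:goal} to $Ze^{-\theta^2\Gamma/18}$. By \eqref{eq:riem} and bounded convergence,
\[
\E\big(Ze^{\ii\theta S_n}\big)\to\E\big(Ze^{-\theta^2\Gamma/18}\big).
\]
With $3\theta$ in place of $\theta$, this is \eqref{eq:stable} for $T_n=3S_n$, and \eqref{eq:oracle} follows. Under \eqref{eq:T}, Proposition~\ref{prop:sig} gives $n^{1/4}(\widehat{\sigma_U^2}-\sigma_U^2)\Pto0$, whence \eqref{eq:clt}. Stable convergence holds jointly with any sequence that converges in probability, so Proposition~\ref{prop:tau} yields the studentized statement.
\end{proof}

\section{Proof of Proposition~\ref{prop:nec}}\label{app:nec}

\begin{proof}
We work with a stopped model, with bounded $a$ and $\sigma$, that agrees with the original one on $[0,2]$ on an event $A\in\F_\infty$ with $\Prob(A)>0$. Write $J=j_n$ and $\rho_n=\rho_n(J)$. For finite quadratic forms $Q(f):=\sum f_{ij}U_iU_j$, the bound \eqref{eq:Q} gives
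\begin{equation}\label{eq:forms}
\Var\,Q(f)\le C\sum f_{ij}^2,\qquad|\Cov(Q(f),Q(f'))|\le C\max|f'_{ij}|\sum|f_{ij}| .
\end{equation}
In particular, $\sum_{|j|\le i_n}\rho_n(|j|)=O_p(\sqrt{i_n})=o_p(n^{1/4})$. By \eqref{eq:expand} and step (i) of Appendix~\ref{app:clt},
\begin{equation}\label{eq:three}
\frac{n^{1/4}}3(\widehat\IV_n-\IV)=S_n+\lambda_n\rho_n+\beta_n+o_p(1),\qquad
\lambda_n:=\frac{2i_n+1}{c^2n^{1/4}},\quad\beta_n:=\frac{n^{1/4}b_n}{c^2}.
\end{equation}
We must show that $\lambda_n\to0$ and $\beta_n\to0$.

\medskip\noindent(i) \emph{Moments of $\rho_n$.} Let $V_i:=U_iU_{i+J}$. By \eqref{eq:cov4} and \eqref{eq:cum}, $\Cov(V_0,V_h)=\gamma(h)^2+O((h+J)^{-w})$ for $h\ge0$. Hence $\E\rho_n^2\to\sum_{h\in\mathbb Z}\gamma(h)^2>0$. A joint cumulant of four of the $V_i$ is bounded. If their indices have diameter $d\ge6J$, the underlying noise variables split into two groups at distance at least $d/3-J\ge d/6$, and the argument of Appendix~\ref{app:cum} bounds the cumulant by $Cd^{-w}$. The fourth cumulant of $\rho_n$ is therefore $O(J^3/n)$, and $\E\rho_n^4\le C$.

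\medskip\noindent(ii) \emph{Orthogonality to $S_n$.} Let $N_n:=n^{-1/4}\sum_m(u_m^2-\omega^2)$. Its mean tends to zero by \eqref{eq:varu}. Up to a constant, it is a quadratic form with $O(n^{3/2})$ coefficients of size $O(n^{-3/4})$. So \eqref{eq:forms} gives $\E N_n^2\le C$ and $\E(N_n\rho_n)=O(n^{-1/4})$. Identity \eqref{eq:first} with $\theta=0$ now shows that $\E S_n^2\le C$.

By \eqref{eq:cum}, $|\E(U_lU_iU_{i+J})|\le CJ^{-2}(1+|i-l|)^{-2}$, and thus $\E(u_m\rho_n)=O(n^{-1/4}J^{-2})$. Using independence and $\E\rho_n=0$, we find
\[
\E(\mathbf 1_AS_n\rho_n)=2n^{-1/4}\sum_{m\le M}\E(\mathbf 1_Ax_m)\,\E(u_m\rho_n)+\Prob(A)\,\E(N_n\rho_n)\to0 .
\]

\medskip\noindent(iii) \emph{Comparison of limits.} Work under $\Prob(\,\cdot\mid A)$, which leaves the law of $\rho_n$ unchanged. Every subsequence has a further subsequence along which $(S_n,\rho_n)$ converges in law to some $(S,\rho)$, $\lambda_n\to\lambda\in[0,\infty]$ and $\beta_n\to\beta\in[-\infty,\infty]$. By (i) and (ii), $\rho_n^2$ is bounded in $L^2$ and $S_n\rho_n$ is bounded in $L^{4/3}$. Fatou's lemma and uniform integrability give
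\[
\E S^2<\infty,\qquad0<\E\rho^2<\infty,\qquad\E(S\rho)=0 .
\]
By \eqref{eq:clt} and $3S_n\Sto L$, the left side of \eqref{eq:three} converges in law to $S$. In particular, $\lambda_n\rho_n+\beta_n$ is tight.

Suppose that $\lambda>0$. Then $\beta=0$ by \eqref{eq:b}, and tightness forces $\lambda<\infty$. So $S+\lambda\rho$ has the law of $S$, which is impossible because its second moment is larger. Hence $\lambda=0$. Tightness now shows that $\beta$ is finite, and $S+\beta$ has the law of $S$. Hence $\beta=0$.
\end{proof}

\end{document}
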